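# Outliers Limit the Speedup from Local Steps: Tight Bounds for Local GD on Distributed Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawshaw, Woodworth and Liu showed that $K$ local steps can accelerate Local Gradient Descent $K$-fold on separable distributed logistic regression. We determine how much of this gain survives when the best loss attainable with norm $B$ is $\nu>0$. With $M$ clients, $K\ge2$, and stepsizes up to the inverse smoothness, the worst-case number of rounds needed for excess loss $\epsilon\ll\nu$ is

$$\Theta\left(\frac{B^2}{K\epsilon}+\min\left\{M,\frac1\nu\right\}B^2\left(\frac\nu\epsilon\right)^{3/2}\right),$$

up to universal constants. Local steps therefore help exactly when $\epsilon\gg M^2\nu^3$. One three-dimensional dataset proves the lower bound for all schedules, and a constant stepsize attains it. When stepsizes are unrestricted, one step per round is polynomially faster than any larger number. With many local steps, two flipped labels can make Local GD misclassify every clean point forever.

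## 1 Introduction

Local GD saves communication by letting each of $M$ clients take $K$ gradient steps before their models are averaged (McMahan et al., 2017). For general smooth, convex, heterogeneous objectives, these steps do not reduce the worst-case number of rounds $R$ (Patel et al., 2024).

Crawshaw et al. (2025a) obtained a better outcome for logistic regression on data with margin $\gamma$. After a stepsize warmup, their Two-Stage Local GD has loss $\mathcal O(1/(\gamma^2KR))$. They attribute the gain to the Hessian vanishing along with the loss, and suggest that such structure may explain the value of local steps more widely.

A few mislabeled points keep the loss, and with it the Hessian, from vanishing. Both are still small, so some of the gain should remain. This leads us to ask:

> ***How far beyond separable data can local steps accelerate Local GD for logistic regression?***

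**Contributions.** Suppose that some predictor of norm at most $B$ has loss at most $\nu$, and define

$$\mu=\min\{M,1/\nu\},\qquad T_*=\sqrt{\frac{\epsilon}{\mu^2\nu^3}}.$$

Our main result, Theorem 1, shows that a round with two or more local steps is never worth more than $\mathcal O(T_*)$ gradient steps of unit size, while $\Omega(B^2/\epsilon)$ such steps are required. The stepsizes, the numbers of local steps, and the output weights may all be chosen with knowledge of the data. In particular, no warmup avoids the bound.

Theorem 2 matches it with a constant stepsize. For stepsizes up to the inverse smoothness, the speedup from $K\ge2$ local steps is thus $\Theta(\min\{K,T_*\})$, which is a slowdown when $T_*\ll1$. With unrestricted stepsizes, local steps lose to a single step by a factor of order $\mu\sqrt{\nu/\epsilon}$, up to a logarithm. Table 1 collects these bounds.

Theorem 3 describes what happens when a constant stepsize $\eta$ is used with too many local steps. The worst-case loss then stalls at $\nu\exp(\Theta(\sqrt{\eta KM\nu}))$.

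**Organization.** Sections 2 and 3 cover earlier work and the setting. Sections 4, 5 and 6 each state one theorem and outline its proof, and Section 7 discusses their scope. Complete proofs are in the appendices.

**Notation.** Norms are Euclidean, logarithms are natural, and $(y)_+=\max\{y,0\}$. The symbols $\mathcal O,\Omega,\Theta$ hide universal constants only.

**Table 1.** Worst-case rounds for excess loss $\epsilon$, under the hypotheses of Theorem 1. The first row assumes a minimizer of norm at most $B$. The last column concerns the last iterate of a schedule fixed in advance.

| | Stepsizes at most $4$ | Unrestricted stepsizes |
|---|---|---|
| $K\ge2$ (Koloskova et al., 2020) | $\mathcal O\left(\frac{B^2}{\epsilon}+\frac{\sqrt\mu\,\nu B^2}{\epsilon^{3/2}}\right)$ | – |
| $K=1$ (Corollary 1, Proposition 1) | $\Theta\left(\frac{B^2}{\epsilon}\right)$ | $\mathcal O\left(B^2\log\frac1\nu+\frac{\nu B^2}{\epsilon}\right)$ |
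| $K\ge2$ (Theorems 1 and 2) | $\Theta\left(\frac{B^2}{K\epsilon}+\frac{\mu\nu^{3/2}B^2}{\epsilon^{3/2}}\right)$ | $\Omega\left(\frac{\mu\nu^{3/2}B^2}{\epsilon^{3/2}}\right)$ |

## 2 Related Work

**Local GD for Logistic Regression.** The closest works are Crawshaw et al. (2025a) and its sequel (Crawshaw et al., 2025b), which removes the warmup and allows any constant stepsize. Both assume separable data, and their tuned guarantees need on the order of $\epsilon^{-1/2}$ rounds. The sequel asks whether local steps improve on GD with large stepsizes. For schedules fixed in advance and our non-separable class, Theorem 1(b) and Proposition 1 give a negative answer. Zhu et al. (2024) relate Local GD with many local steps to parallel projections.

**Distributed Convex Optimization.** The rate of Koloskova et al. (2020) for smooth convex objectives is matched by the lower bounds of Glasgow et al. (2022) and Patel et al. (2024). Those lower bounds concern a fixed stepsize and do not use logistic objectives. Karimireddy et al. (2020) allow round-dependent stepsizes in a lower bound for strongly convex objectives. Charles and Konečný (2021) study the tradeoff between speed and bias on quadratics.

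Patel et al. (2026) obtain gains from local steps when client Hessians are uniformly similar, an assumption we do not make. They control heterogeneity along the trajectory by a self-bounding recursion. Our upper bound is related in spirit but needs heterogeneity at the output only. It uses the standard sequence of averaged local iterates (Stich, 2019).

**Gradient Methods for Logistic Regression.** Ji and Telgarsky (2018) exploit the fact that the loss bounds its own curvature. Axiotis and Sviridenko (2023) use increasing stepsizes to obtain rates that improve with the optimal loss, and our single-step baseline is a Euclidean version of their guarantee. Wu et al. (2024) show acceleration from large constant stepsizes on separable data.

## 3 Preliminaries

### 3.1 Problem Setup

Client $m\in\{1,\dots,M\}$ holds points $x_{m1},\dots,x_{mn}\in\mathbb R^d$ of norm at most $1$. Labels are absorbed into the points. Thus $w$ misclassifies $x$ if $\langle w,x\rangle<0$, and flipping a label replaces $x$ by $-x$. With $\ell(y)=\log(1+e^{-y})$, let

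$$F_m(w)=\frac1n\sum_{i=1}^n\ell(\langle w,x_{mi}\rangle),\qquad F=\frac1M\sum_{m=1}^MF_m,\qquad F_B=\min_{\|u\|\le B}F(u).$$

Let $\mathcal D(M,B,\nu)$ be the class of $M$-client datasets, with any $n$ and $d$, for which $F_B\le\nu$. We call $w$ *$\epsilon$-approximate* if $F(w)\le F_B+\epsilon$. Data with margin $\gamma$ have $F_B\le e^{-\gamma B}$, and flipping a fraction $p$ of the labels raises $F_B$ by at most $pB$.

A run of Local GD with schedule $(\eta_r,K_r)_{0\le r<R}$ starts from $\bar w_0=0$ and computes

$$w^m_{r,0}=\bar w_r,\qquad w^m_{r,k+1}=w^m_{r,k}-\eta_r\nabla F_m(w^m_{r,k}),\qquad v_{r,k}=\frac1M\sum_mw^m_{r,k},\qquad \bar w_{r+1}=v_{r,K_r}.$$

Its output $\hat w$ is any convex combination of the points $v_{r,k}$. A *two-stage run* starts a second run from the output of the first, as Two-Stage Local GD does.

Write $\sigma(y)=-\ell'(y)=1/(1+e^y)$ and $G_m(w)=\frac1n\sum_i\sigma(\langle w,x_{mi}\rangle)$. We have $\ell''=\sigma(1-\sigma)\le1/4$ and $\sigma\le\min\{1,\ell\}$. Hence each $F_m$ is $\frac14$-smooth, and

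$$\|\nabla F_m\|\le G_m\le\min\{1,F_m\},\qquad\|\nabla^2F_m\|\le F_m,\qquad F_m(w')\le e^{\|w'-w\|}F_m(w).\tag{1}$$

### 3.2 Baseline Guarantees

For $K=1$, Local GD is gradient descent on $F$, and the stepsize $4$ gives an $\epsilon$-approximate point in $\mathcal O(B^2/\epsilon)$ rounds. Increasing stepsizes do better. The following statement is essentially known (Ji and Telgarsky, 2018; Axiotis and Sviridenko, 2023), and Appendix D proves the form we need.

**Proposition 1.** *Let $B\ge1$ and $0<\epsilon\le\nu\le1$. There is a schedule with $K_r=1$, depending only on $B$ and $\nu$, whose last iterate is $\epsilon$-approximate on every dataset in $\mathcal D(M,B,\nu)$ after $\mathcal O(B^2\log(1/\nu)+B^2\nu/\epsilon)$ rounds.*

## 4 Lower Bound for Local GD with Any Schedule

### 4.1 Statement of Results

Define the *useful time* of round $r$ by

$$t_r=\begin{cases}\eta_r&\text{if }K_r=1,\\ \min\{\eta_rK_r,\,T_*\}&\text{if }K_r\ge2.\end{cases}$$

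**Theorem 1.** *There is a universal constant $c>0$ such that the following hold whenever $M\ge2$, $0<\nu\le1$, $B\ge4\log(5/\nu)$ and $0<\epsilon\le10^{-6}\nu$.*

*(a) There is a dataset in $\mathcal D(M,B,\nu)$ with $d=3$ on which every run or two-stage run with stepsizes at most $B^2/(2000\epsilon)$ and an $\epsilon$-approximate output satisfies*

$$\sum_rt_r\ge\frac{cB^2}{\epsilon}.$$

*(b) For every schedule with all $K_r\ge2$, arbitrary positive stepsizes, and length*

$$R<c\,\mu B^2(\nu/\epsilon)^{3/2},$$

*there is a dataset in $\mathcal D(M,B,\nu)$ with $d=3$ on which $\bar w_R$ is not $\epsilon$-approximate.*

In part (a) the dataset is fixed first, so the bound covers adaptive schedules. Its stepsize limit is far above the value $4$ allowed by Crawshaw et al. (2025a). Part (b) removes the limit for schedules fixed in advance. The condition on $B$ is mild, since the class is empty unless $\ell(B)\le\nu$.

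### 4.2 Proof Sketch

The construction has four parameters: an integer $1\le J\le M/2$, a scale $s\in(0,1/2]$, and rationals $\rho\ge1$ and $q>0$ with $(1+\rho)q\le1$. Let

$$a_\pm=(\pm1/\sqrt2,\,s,\,0),\qquad b=(0,\,-s,\,0).$$

On each of $J$ clients, a fraction $\rho q$ of the points equal $a_+$ and a fraction $q$ equal $b$. Another $J$ clients are the same with $a_-$ in place of $a_+$. All remaining points on all clients are padding, consisting of $(0,0,1)$ and $(0,0,-1)$ in the ratio $N:1$, where $N=\lceil16/\nu^2\rceil$. The fractions are rational, so some $n$ realizes them.

The pair $a_\pm$ resembles the synthetic data of Crawshaw et al. (2025a), and $b$ is an outlier. Put

$$\theta=2J/M,\qquad\omega=\theta q,\qquad z_*=\log\rho,\qquad\psi(z)=\rho\,\ell(z)+\ell(-z).$$

Call $w$ *balanced* if its first coordinate is zero, and let $z(w)$ be $s$ times its second coordinate. At a balanced point, both $a_+$ and $a_-$ have margin $z(w)$.

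**Lemma 1.** *The point $(0,z_*/s,\log N)$ minimizes $F$, and $\log N\le2\log(5/\nu)$. The minimum value satisfies $F_*\le\omega(1+\log(1+\rho))+\nu/2$. Every balanced $w$ has $F(w)-F_*\ge\omega(\psi(z(w))-\psi(z_*))$.*

*Suppose a round with stepsize $\eta$ starts at a balanced point with margin $z_0$, and let $h=\eta q$. Then $v_{r,k}$ is balanced with margin $Z_k=(1-\theta)z_0+\theta z_k$, where $f_0=0$ and*

$$f_{k+1}=f_k+\tfrac h2\rho\,\sigma(f_k+z_k),\qquad z_{k+1}=z_k+hs^2\varphi(f_k,z_k),\qquad\varphi(f,z):=\rho\,\sigma(f+z)-\sigma(-z).\tag{2}$$

Here $f_k$ is the margin that a client gains by moving along the first coordinate. This gain weakens the pull of $a_\pm$ on $z$ and leaves the pull of the outlier unchanged. Averaging then erases the gain.

Near $z_*-\delta$, the net pull starts at order $\delta$ and reverses once $f_k$ is of order $\delta$. A short round therefore moves $z$ very little, and a long round moves it backward. The next lemma turns this into a bound on the progress of any round.

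**Lemma 2.** *Suppose $0<\delta\le1/24$, $0\le z_*\le\delta$, $s\le1/8$, $z_0\le z_*$, and $\kappa:=\eta\omega s^2\le1/4$. Let $P(z)=(z-z_*+\delta)_+$. Then $Z_k\le z_*$ for all $k$, and*

$$P(Z_1)\le P(z_0)+\kappa\delta,\qquad P(Z_k)\le P(z_0)+\omega s^2\delta\,\min\{\eta k,\,48\delta/q\}\quad(k\ge2).$$

*If also $h>32$ and $\kappa=1/4$, then $P(Z_k)=0$ for all $k\ge2$.*

For part (a), we take $\omega\approx\nu$, $\theta\approx1/\mu$, $z_*=\delta\approx\sqrt{\epsilon/\nu}$ and $s\approx\delta/B$, so that $\delta/q\approx T_*$. The progress $P$ starts at $0$ and must exceed $3\delta/4$. For part (b), we tune $s$ so that the largest stepsize in the schedule resets $P$ to zero.

## 5 Convergence of Constant Stepsize Local GD

### 5.1 Statement of Results

In this section $\eta_r=\eta$, $K_r=K$, and the output is $\hat w=\frac1{KR}\sum_{r<R}\sum_{k=1}^Kv_{r,k}$.

**Theorem 2.** *Let $\eta\le2$. For any dataset and any $u\in\mathbb R^d$, define*

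$$A=F(u)+\frac{\|u\|^2}{2\eta KR},\qquad\chi=\eta K\min\{2,MA\}.$$

*If $\chi\le1/9$, then $F(\hat w)\le(1+3\chi^2)A$.*

The quantity $A$ is the usual guarantee for $KR$ steps of centralized gradient descent. Local GD achieves it up to the factor $1+3\chi^2$.

Let $R_K$ be the least number of rounds for which some schedule with $K_r=K$ and $\eta_r\le4$, with some output weights, is $\epsilon$-approximate throughout $\mathcal D(M,B,\nu)$.

**Corollary 1.** *If $0<\epsilon\le\nu\le1$, then Local GD with $\eta=\min\{2,T_*/(18K)\}$ is $\epsilon$-approximate throughout $\mathcal D(M,B,\nu)$ once $R\ge B^2/(\eta K\epsilon)$. Under the hypotheses of Theorem 1,*

$$R_1=\Theta\left(\frac{B^2}\epsilon\right),\qquad R_K=\Theta\left(\frac{B^2}{K\epsilon}+\mu B^2\left(\frac\nu\epsilon\right)^{3/2}\right)\quad(K\ge2).$$

Thus $R_1/R_K=\Theta(\min\{K,T_*\})$ for $K\ge2$. Since $\epsilon\le\nu$, we have $T_*\gg1$ exactly when $\epsilon\gg M^2\nu^3$.

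For data with margin $\gamma$, take $\nu=\epsilon$ and $B=\log(1/\epsilon)/\gamma$. The upper bound then gives loss $2\epsilon$ in $\mathcal O\big(B^2(M+1/(K\epsilon))\big)$ rounds, recovering the $K$-fold gain of the separable case.

### 5.2 Proof Sketch

We expand each client objective around the output. Let $g_m=\nabla F_m(\hat w)$ and $\bar g=\nabla F(\hat w)$. For a local iterate $w=w^m_{r,k}$, define

$$e=\nabla F_m(w)-g_m,\qquad D=F_m(w)-F_m(\hat w)-\langle g_m,w-\hat w\rangle.$$

**Lemma 3.** *For every $\eta>0$,*

$$F(\hat w)\le A+\operatorname{avg}\left[\frac\eta2\|e\|^2+\eta K\|g_m-\bar g\|\,\|e\|-D\right],$$

*where the average is over $r<R$, $0\le k<K$ and all clients $m$.*

This lemma uses only convexity. The logistic loss enters through the next one.

**Lemma 4.** *We have $\|e\|^2\le D/2$. For $0\le y\le1/8$, we also have $y\|e\|\le D/2+2y^2F_m(\hat w)$.*

Together they bound $F(\hat w)$, provided $\eta K\min\{2,MF(\hat w)\}\le1/8$. The resulting bound places this quantity strictly below $1/8$. It is continuous in $\eta$ and vanishes as $\eta\to0$, so it cannot reach $1/8$. This continuity argument takes the place of a warmup.

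## 6 Breakdown of Local GD with Many Local Steps

### 6.1 Statement of Results

Theorem 2 covers small values of $\eta KM\nu$. For larger values, the loss can stay far above $\nu$ in every round.

**Theorem 3.** *Let $\eta_r=\eta\le2$, $K_r=K$ and $\xi=\eta KM\nu$.*

*(a) Every dataset in $\mathcal D(M,B,\nu)$ satisfies $\inf_rF(\bar w_r)\le4\nu\,e^{4\sqrt\xi}$.*

*(b) Suppose $M\ge2$, $B\ge4\log(5/\nu)$ and $32\le\sqrt\xi\le8\log(1/(M\nu))$. Then some dataset in $\mathcal D(M,B,\nu)$ satisfies $\inf_rF(\bar w_r)\ge\nu\,e^{\sqrt\xi/8}/\sqrt\xi$.*

In this range, the worst-case loss is therefore $\nu\exp(\Theta(\sqrt\xi))$. The same construction gives a small explicit example.

**Corollary 2.** *Let two clients hold $n\ge2$ points each in $\mathbb R^2$. The first has $n-1$ copies of $(1/\sqrt2,1/2)$, the second has $n-1$ copies of $(-1/\sqrt2,1/2)$, and each has one copy of $(0,1/2)$. These data have margin $1/2$. Now flip the labels of the two copies of $(0,1/2)$. If $\eta\le2$ and $\eta K\ge4n\log(1+\eta K)$, then $\bar w_r$ misclassifies all $2n-2$ clean points for every $r\ge1$.*

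### 6.2 Proof Sketch

Over a long round, the total pull of $a_\pm$ grows only logarithmically in $K$, because each client fits these points using the first coordinate. The total pull of $b$ grows linearly for as long as $z\ge0$. The outlier eventually wins, however large $\rho$ is.

**Lemma 5.** *In the construction of Section 4.2, let $\eta\le2$ and $\tau=\eta Kq$. If $\tau>4\log(1+\rho\tau)$, then $z(\bar w_r)<0$ for all $r\ge1$.*

So $\tau\approx\log\rho$ is enough, while the optimal loss is about $(q/M)\log\rho$. This gives $\xi\approx\log^2\rho$ and explains the square root. For part (a), we use a comparator inequality that gives extra weight to the early steps of each round.

## 7 Discussion

**The Role of the Vanishing Hessian.** Our results support the explanation of Crawshaw et al. (2025a) and mark its limit. Small curvature allows long rounds, but the relevant curvature is that of the worst client, which can be of order $\min\{1,M\nu\}$. Once $M\nu\ge1$, there is no gain. For constant $\nu$, logistic regression needs $\Omega(B^2/\epsilon^{3/2})$ rounds with $K\ge2$, as do the hardest smooth convex problems.

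**Separable Data with a Small Margin.** The obstruction does not require non-separability. Fix a schedule and output weights that fail in Theorem 1, and replace each point $x$ by $(\sqrt{1-\gamma^2}\,x,\gamma)$. The new data are separable. The inequalities $F_B<\nu$ and $F(\hat w)>F_B+\epsilon$ in our proof are strict, so by continuity they persist for small $\gamma>0$. A guarantee for separable data therefore cannot simply disregard a few points of small margin.

**Limitations and Future Work.** Theorem 1 assumes $\epsilon\le10^{-6}\nu$, and its constants are not optimized. The hard datasets have large $n$ and concentrate the outliers on few clients, so evenly spread noise may allow more local steps. Theorem 2 concerns an averaged iterate. We treat exact gradients and plain averaging, and the lower bound does not cover server extrapolation or control variates. Adaptive schedules with stepsizes above $B^2/(2000\epsilon)$ also remain open.

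## A Proofs for Section 4

**Proof of Lemma 1.** For $w=(w_1,w_2,w_3)$, put $f=w_1/\sqrt2$ and $z=sw_2$. Then

$$F(w)=\omega\left[\rho\,\frac{\ell(z+f)+\ell(z-f)}2+\ell(-z)\right]+\big(1-(1+\rho)\omega\big)\frac{N\ell(w_3)+\ell(-w_3)}{N+1}.$$

By convexity, the bracket is at least $\psi(z)$, with equality at $f=0$. Since $\psi'(z)=(e^z-\rho)/(1+e^z)$, the minimum of $\psi$ is

$$\psi(z_*)=\rho\log(1+1/\rho)+\log(1+\rho)\le1+\log(1+\rho).$$

Likewise, the last fraction is minimized at $w_3=\log N$, where it is at most

$$\frac{1+\log(N+1)}{N+1}\le\frac2{\sqrt{N+1}}\le\frac\nu2.$$

Also $N\le25/\nu^2$. This proves the claims about $F$.

On a client holding $a_\pm$, a gradient step changes $(\pm w_1/\sqrt2,\,sw_2)$ according to (2). The other clients do not change $w_1$ or $w_2$. On averaging, the first coordinates cancel and the margin is $(1-\theta)z_0+\theta z_k$. ∎

**Proof of Lemma 2.** Let $z_b=z_*-\delta\in[-\delta,0]$, and note that $\kappa=\theta hs^2$. The function $\varphi$ decreases in both arguments, and $\varphi(0,z_*)=0$. Since $1\le\rho\le2$, we have $\varphi\le2$ and $\partial_z\varphi\ge-1$. In particular,

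$$0\le\varphi(0,z)\le z_*-z\qquad(z\le z_*).\tag{3}$$

For $\alpha\in[0,1]$ and $f\ge0$, the map $z\mapsto z+\alpha\varphi(f,z)$ is nondecreasing. For $z\le z_*$, comparison with its values at $z_*$ and at $\max\{z,z_b\}$ gives

$$z+\alpha\varphi(f,z)\le z_*,\qquad P\big(z+\alpha\varphi(f,z)\big)\le\big(P(z)+\alpha\varphi(f,z_b)\big)_+.\tag{4}$$

Since $Z_1=z_0+\kappa\varphi(0,z_0)$, the claims for $k=1$ follow from (3) and (4). For the later steps we distinguish two cases.

*Case 1: $h\le32$.* Here $hs^2\le1$, so (4) applies to each local step. Thus $z_k\le z_*$ and $Z_k\le z_*$ for all $k$.

While $f_k\le1$, we have $\sigma(f_k+z_k)\ge\sigma(25/24)\ge1/4$. Hence $f_k\ge\min\{kh/8,1\}$. Using (3) and $\ell''\ge1/6$ on $[-1,1]$,

$$\varphi(f_k,z_b)\le\beta_k:=\delta-\tfrac16\min\{kh/8,1\}.$$

By (4), $P(z_{k+1})\le(P(z_k)+hs^2\beta_k)_+$. We claim that

$$P(z_k)\le(S_k)_+,\qquad S_k:=P(z_0)+hs^2\sum_{j<k}\beta_j.$$

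The induction step is immediate if $S_k\ge0$. If $S_k<0$, then $P(z_k)=0$ and some earlier $\beta_j$ is negative. The $\beta_j$ are nonincreasing, so $\beta_k<0$ and $P(z_{k+1})=0$.

Now let $k\ge2$ and $\tau=kh$. We have $\min\{jh/8,1\}\ge\frac jk\min\{\tau/8,1\}$ for $j<k$, and $\sum_{j<k}j/k\ge k/4$. Therefore

$$h\sum_{j<k}\beta_j\le\tau\left(\delta-\min\left\{\frac\tau{192},\frac1{24}\right\}\right)\le\min\{\tau\delta,\,48\delta^2\},$$

where the last step uses $\delta\le1/24$. By convexity of $P$,

$$P(Z_k)\le P(z_0)+\theta s^2\min\{kh\delta,\,48\delta^2\}=P(z_0)+\omega s^2\delta\min\{\eta k,\,48\delta/q\}.$$

*Case 2: $h>32$.* Since $\rho\,\sigma(z_0)\ge\rho\,\sigma(z_*)\ge1/2$, we have $f_k\ge h/4$ for $k\ge1$. Fix such a $k$. If $z_k\ge-h/16$, then

$$\varphi(f_k,z_k)\le2e^{-3h/16}-\tfrac12e^{-h/16}<0.$$

Otherwise $z_{k+1}\le-h/16+2hs^2\le-h/32$. Thus

$$z_{k+1}\le\max\{z_k,-h/32\}\qquad(k\ge1).\tag{5}$$

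Let $\Delta=z_*-z_0$. By (3), $z_0\le z_1\le z_0+hs^2\Delta$.

If $\Delta\ge1/8$, then (5) gives $z_k\le\max\{z_1,-1\}$ for $k\ge1$. Hence

$$Z_k\le\max\{z_0+\kappa\Delta,\,-1\}\le z_*-1/16.$$

If $\Delta<1/8$, then $z_1\ge-1/8$, so $\varphi(f_1,z_1)\le\varphi(8,-1/8)\le-3/8$. It follows that $z_2\le z_0-hs^2/4$. Moreover,

$$z_0-hs^2/4\ge-1/8-h/256\ge-h/32.$$

So (5) gives $z_k\le z_0-hs^2/4$, and hence $Z_k\le z_0-\kappa/4$, for all $k\ge2$.

In either situation,

$$Z_k\le\max\{z_*-1/16,\;z_0-\kappa/4\}\qquad(k\ge2).$$

Since $\delta\le1/16$, this implies $Z_k\le z_*$ and $P(Z_k)\le P(z_0)$. When $\kappa=1/4$, it implies $P(Z_k)=0$. ∎

**Proof of Theorem 1.** Take $J=\lceil M\nu/4\rceil$. Then $J\le M/2$ and $\nu/2\le\theta\le5/(2\mu)$. Choose a rational $q$ with $\omega\in[\nu/7,\nu/6]$, so that $q\le1/3$. Choose $\delta$ with $e^\delta$ rational and

$$26\sqrt{\epsilon/\nu}\le\delta\le27\sqrt{\epsilon/\nu}\le1/24.$$

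In both parts, we will pick $\rho$ and $s$ so that

$$0\le z_*\le\delta,\qquad s\le\tfrac18,\qquad\frac{z_*}s\le\frac B2,\qquad\omega s^2\le\frac{500\epsilon}{B^2},\qquad\eta_r\omega s^2\le\tfrac14\ \text{ for all }r.\tag{6}$$

We first record three consequences of (6).

*Membership.* We have $\rho\le2$, so $(1+\rho)q\le1$. By Lemma 1, a global minimizer has norm at most $B$, and

$$F_B=F_*\le\frac\nu6(1+\log3)+\frac\nu2<\nu.$$

*Required progress.* Write $P(w)$ for $P(z(w))$. The function $\psi$ decreases on $(-\infty,z_*]$, and $\psi''\ge1/3$ on $[-1,1]$. If $w$ is balanced and $P(w)\le3\delta/4$, then $z(w)\le z_*-\delta/4$, so

$$F(w)-F_B\ge\frac\omega6\left(\frac\delta4\right)^2\ge\frac{676}{672}\,\epsilon>\epsilon.\tag{7}$$

*Available progress.* Let $C=22680$. Then $48\delta/q=48\delta\theta/\omega\le CT_*$. Consider a run started at a balanced point with margin at most $z_*$. By Lemmas 1 and 2, every $v_{r,k}$ is again such a point, and so is the output. Whenever $k\ge2$ or $k=K_r$,

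$$P(v_{r,k})\le P(\bar w_r)+C\omega s^2\delta\,t_r.\tag{8}$$

For the remaining $k$, we have $P(v_{r,k})\le P(\bar w_r)+\delta/4$. By convexity, $P$ at the output exceeds $P$ at the start by at most $\delta/4+C\omega s^2\delta\sum_rt_r$.

*Part (a).* Take $\rho=e^\delta$ and $s=2\delta/B$. Then $\omega s^2\le486\epsilon/B^2$, and (6) holds for every admissible schedule. Also $P(0)=0$. After one or two stages,

$$P(\hat w)\le\frac\delta2+C\omega s^2\delta\sum_rt_r.$$

By (7), an $\epsilon$-approximate output requires

$$\sum_rt_r>\frac1{4C\omega s^2}\ge\frac{cB^2}\epsilon,\qquad c:=\frac1{2000C}.$$

*Part (b).* The assumptions give $\sum_rt_r\le RT_*<cB^2/\epsilon$. Let $\eta_{\max}=\max_r\eta_r$. If $\eta_{\max}\le B^2/(2000\epsilon)$, part (a) applies.

Otherwise take $\rho=1$ and $s^2=1/(4\omega\eta_{\max})$. Then $z_*=0$ and $\omega s^2\le500\epsilon/B^2$. Since $B>6$, we get $s^2\le3500\epsilon/(\nu B^2)\le10^{-4}$. So (6) holds.

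A round with stepsize $\eta_{\max}$ has $\kappa=1/4$ and $h\ge\eta_{\max}\omega=1/(4s^2)>32$. By Lemma 2, it ends with $P=0$. Applying (8) to the later rounds gives

$$P(\bar w_R)\le C\omega s^2\delta\sum_rt_r\le\delta/4.$$

By (7), $\bar w_R$ is not $\epsilon$-approximate. ∎

## B Proofs for Section 5

**Proof of Lemma 3.** Fix a round and omit its index. Write $e_k^m$ and $D_k^m$ for the quantities $e$ and $D$ at $w_k^m$. Let $\mathbb E$ denote the average over clients, and set $\bar e_k=\mathbb Ee_k^m$ and $c_k^m=e_k^m-\bar e_k$. By convexity,

$$\begin{aligned}F_m(u)&\ge F_m(w_k^m)+\langle\nabla F_m(w_k^m),u-w_k^m\rangle\\&=F_m(\hat w)+D_k^m+\langle g_m,v_{k+1}-\hat w\rangle+\langle\nabla F_m(w_k^m),u-v_{k+1}\rangle\\&\quad+\langle e_k^m,v_{k+1}-v_k\rangle+\langle e_k^m,v_k-w_k^m\rangle.\end{aligned}\tag{9}$$

Since $\mathbb E\nabla F_m(w_k^m)=(v_k-v_{k+1})/\eta$, the client average of the fourth and fifth terms equals

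$$\frac{\|v_{k+1}-u\|^2-\|v_k-u\|^2+\|v_{k+1}-v_k\|^2}{2\eta}+\langle\bar e_k,v_{k+1}-v_k\rangle.$$

By Young's inequality, this is at least

$$\frac{\|v_{k+1}-u\|^2-\|v_k-u\|^2}{2\eta}-\frac\eta2\|\bar e_k\|^2.$$

For the last term of (9), the update rule gives

$$v_k-w_k^m=\eta\sum_{j<k}c_j^m+\eta k(g_m-\bar g).$$

We have $\mathbb E\langle e_k^m,c_j^m\rangle=\mathbb E\langle c_k^m,c_j^m\rangle$, and

$$\sum_{j<k<K}\langle c_k^m,c_j^m\rangle=\frac12\Big\|\sum_{k<K}c_k^m\Big\|^2-\frac12\sum_{k<K}\|c_k^m\|^2.$$

Therefore

$$\sum_{k<K}\mathbb E\langle e_k^m,v_k-w_k^m\rangle\ge-\sum_{k<K}\mathbb E\left[\frac\eta2\|c_k^m\|^2+\eta K\|g_m-\bar g\|\,\|e_k^m\|\right].$$

Now average (9) over clients, steps and rounds. The third term vanishes by the definition of $\hat w$. The squared distances telescope and contribute at least $-\|u\|^2/(2\eta KR)$. The identity $\|\bar e_k\|^2+\mathbb E\|c_k^m\|^2=\mathbb E\|e_k^m\|^2$ completes the proof. ∎

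**Proof of Lemma 4.** Let $\alpha_i=\sigma(\langle w,x_{mi}\rangle)$ and $\beta_i=\sigma(\langle\hat w,x_{mi}\rangle)$. The substitution $t=\sigma(z)$ gives $D=\frac1n\sum_iD_i$, where

$$D_i=\int_{\langle\hat w,x_{mi}\rangle}^{\langle w,x_{mi}\rangle}(\beta_i-\sigma(z))\,dz=\int_{\beta_i}^{\alpha_i}\frac{t-\beta_i}{t(1-t)}\,dt.$$

Between $\alpha_i$ and $\beta_i$, we have $t(1-t)\le\min\{1/4,\beta_i+|\alpha_i-\beta_i|\}$. Hence

$$(\alpha_i-\beta_i)^2\le2D_i\min\{1/4,\ \beta_i+|\alpha_i-\beta_i|\}.$$

Put $p=\frac1n\sum_i|\alpha_i-\beta_i|\ge\|e\|$ and $G=G_m(\hat w)\le F_m(\hat w)$. By Cauchy–Schwarz, $p^2\le D/2$ and $p^2\le2D(G+p)$. The first inequality is the first claim.

If $p\ge G$, the second inequality gives $p\le4D$, so $yp\le D/2$. If $p<G$, it gives $yp\le2y\sqrt{DG}\le D/2+2y^2G$. ∎

**Proof of Theorem 2.** The vector $g_m-\bar g$ is a linear combination of $g_1,\dots,g_M$ with coefficients in $[-1,1]$. By (1), its norm is at most $MF(\hat w)$, and also at most $2$. Set $y=\eta K\min\{2,MF(\hat w)\}$. If $y\le1/8$, then Lemmas 3 and 4, with $\eta\le2$, give

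$$F(\hat w)\le A+2y^2F(\hat w),\qquad\text{and hence}\qquad F(\hat w)\le\tfrac{32}{31}A.\tag{10}$$

We next show that $y\le1/8$. Keep $K$, $R$ and $u$ fixed, and regard $\hat w$, $A$, $\chi$ and $y$ as functions of the stepsize $\eta'\in(0,\eta]$. The function

$$\chi(\eta')=\min\left\{2\eta'K,\ \eta'KMF(u)+\frac{M\|u\|^2}{2R}\right\}$$

is nondecreasing, so it is at most $1/9$ on this interval. Whenever $y(\eta')\le1/8$, inequality (10) at stepsize $\eta'$ gives

$$y(\eta')\le\tfrac{32}{31}\chi(\eta')<\tfrac18.$$

Thus $y(\eta')$ never equals $1/8$. It is continuous and tends to $0$ as $\eta'\to0$, so $y(\eta)<1/8$.

Finally, (10) gives $F(\hat w)\le A+2(32/31)^3\chi^2A\le(1+3\chi^2)A$. ∎

**Proof of Corollary 1.** Let $u$ attain $F_B$. With the stated $\eta$ and $R$, we have $A\le F_B+\epsilon/2\le3\nu/2$. Hence $\min\{2,MA\}\le2\mu\nu$ and

$$\chi\le\frac{T_*}{18}\cdot2\mu\nu=\frac19\sqrt{\epsilon/\nu}.$$

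Theorem 2 gives $F(\hat w)\le F_B+\epsilon/2+\epsilon/18$. This proves the first claim and the upper bound on $R_K$. The upper bound on $R_1$ is the standard guarantee from Section 3.2.

For the lower bounds, note that $B^2/(2000\epsilon)\ge4$ and apply Theorem 1(a). We have $t_r\le4$ when $K=1$, and $t_r\le\min\{4K,T_*\}$ when $K\ge2$. ∎

## C Proofs for Section 6

**Proof of Lemma 5.** It suffices to show that $z_0\le0$ implies $z_K<0$ in (2). Since $h(1+\rho)\le2$, the update of $f$ is increasing in $f$ and decreasing in $z$. The update of $z$ is decreasing in $f$ and increasing in $z$. So (2) preserves the order defined by $f\ge f'$ and $z\le z'$. Hence $z_K$ is nondecreasing in $z_0$, and we may assume $z_0=0$.

The sequence $f_k$ increases. By the same order preservation, $z_{k+1}\le z_k$ implies $z_{k+2}\le z_{k+1}$. Suppose for contradiction that $z_K\ge0$. Then $z_k\ge0$ for every $k\le K$, and so

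$$f_{k+1}-f_k\le\tfrac12h\rho\,e^{-f_k}\le1.$$

Using $e^t\le1+2t$ on $[0,1]$, we get $e^{f_{k+1}}\le e^{f_k}+h\rho$. Thus $f_K\le\log(1+\rho\tau)$. Summing (2) gives

$$z_K=s^2\Big(2f_K-h\sum_{k<K}\sigma(-z_k)\Big)\le s^2\Big(2\log(1+\rho\tau)-\frac\tau2\Big)<0,$$

a contradiction. ∎

**Proof of Theorem 3(a).** Let $u$ attain $F_B$, put $T=\eta K$, and define $A$ as in Theorem 2. For real $z,z'$ and $\lambda\ge0$, convexity and $\sigma\le\ell$ give

$$\ell(z)-\sigma(z)(z'-\lambda-z)\le\ell(z'-\lambda)\le e^\lambda\ell(z').$$

Take $z=\langle w,x_{mi}\rangle$ and $z'=\langle u,x_{mi}\rangle$, and average over $i$. This yields

$$\langle\nabla F_m(w),w-u\rangle\ge F_m(w)+\lambda G_m(w)-e^\lambda F_m(u).$$

At local step $k$, use $\lambda_k=\frac12\log\frac K{k+1}$, for which $\sum_{k<K}e^{\lambda_k}\le2K$. Smoothness and nonnegativity give $\|\nabla F_m\|^2\le F_m/2$, so $\eta^2\|\nabla F_m\|^2\le\eta F_m$. Expanding the squared distance at each step,

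$$\|w^m_{r,K}-u\|^2\le\|\bar w_r-u\|^2-Y_{r,m}+4TF_m(u),$$

where

$$Y_{r,m}=\eta\sum_{k<K}\left[F_m(w^m_{r,k})+G_m(w^m_{r,k})\log\frac K{k+1}\right].$$

Average over $m$, apply Jensen's inequality, and telescope over $r<R$. Some round $r$ then satisfies $\sum_mY_{r,m}\le Y:=4TMA$.

Fix this round and let $j=\lfloor Ke^{-\sqrt Y}\rfloor\le K-1$. For $k<j$, we have $\log\frac K{k+1}\ge\sqrt Y$. Hence

$$\|w^m_{r,j}-\bar w_r\|\le\eta\sum_{k<j}G_m(w^m_{r,k})\le\sqrt Y.$$

Local steps with $\eta\le2$ do not increase $F_m$, so

$$F_m(w^m_{r,j})\le\frac{Y_{r,m}}{\eta(j+1)}\le\frac{e^{\sqrt Y}Y_{r,m}}T.$$

By (1), $F_m(\bar w_r)\le e^{2\sqrt Y}Y_{r,m}/T$. Averaging over $m$ gives $F(\bar w_r)\le4Ae^{4\sqrt{TMA}}$. As $R\to\infty$, $A$ tends to $F_B\le\nu$, which proves the claim. ∎

**Proof of Theorem 3(b).** Let $\Lambda=\sqrt\xi/8$, so that $\Lambda\ge4$ and $M\nu e^\Lambda\le1$. Use the construction with $J=1$, $s=1/2$, $\rho=\lfloor e^\Lambda\rfloor$, and a rational $q\in[M\nu/(8\Lambda),\,M\nu/(7\Lambda)]$. Then $(1+\rho)q\le1$ and $\nu/(4\Lambda)\le\omega\le2\nu/(7\Lambda)$.

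By Lemma 1, $F_*\le\omega(\Lambda+2)+\nu/2\le\nu$. Since $z_*/s\le2\Lambda\le B/2$, a minimizer has norm at most $B$. The dataset therefore belongs to $\mathcal D(M,B,\nu)$.

Next, $\tau=\eta Kq\ge\xi/(8\Lambda)=8\Lambda\ge32$. Consequently,

$$4\log(1+\rho\tau)\le4\Lambda+4\log(1+\tau)<\tau.$$

By Lemma 5, the points $a_\pm$ have nonpositive margin at every $\bar w_r$. Thus

$$F(\bar w_r)\ge\omega\rho\log2\ge\frac{\nu e^\Lambda}{8\Lambda}=\frac{\nu\,e^{\sqrt\xi/8}}{\sqrt\xi}.\qquad∎$$

**Proof of Corollary 2.** After the flips, the data form the construction with $M=2$, $J=1$, $s=1/2$, $q=1/n$, $\rho=n-1$, and no padding. We have

$$\tau=\eta K/n\ge4\log(1+\eta K)>4\log(1+\rho\tau).$$

Every clean point has margin $z(\bar w_r)$, which is negative for $r\ge1$ by Lemma 5. ∎

## D Proof of the Baseline Guarantee

**Proof of Proposition 1.** Let $S_r=\sum_{j<r}\eta_j$. Set $\eta_0=1/2$, and for $r\ge1$ set

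$$\eta_r=\max\left\{\frac12,\ \frac1{2\nu+B^2/S_r}\right\}.$$

We show by induction that $F(\bar w_r)$ is nonincreasing, and that $F(\bar w_r)\le F_B+B^2/(2S_r)$ for $r\ge1$.

The induction hypothesis and $F(0)=\log2$ give $\eta_rF(\bar w_r)\le1/2$. By (1), the next step has length at most $1/2$, and along it $\|\nabla^2F\|\le e^{1/2}F(\bar w_r)\le1/\eta_r$. Hence

$$F(\bar w_{r+1})\le F(\bar w_r)-\frac{\eta_r}2\|\nabla F(\bar w_r)\|^2.$$

For $u$ attaining $F_B$, convexity then gives

$$2\eta_r\big(F(\bar w_{r+1})-F_B\big)\le\|\bar w_r-u\|^2-\|\bar w_{r+1}-u\|^2.$$

Summing these inequalities and using monotonicity completes the induction.

It remains to count the rounds until $S_r\ge B^2/(2\epsilon)$. After $\lceil2B^2\rceil$ rounds, $S_r\ge B^2$. While $S_r\le B^2/(2\nu)$, each round multiplies $S_r$ by at least $1+1/(2B^2)$. After that, each round adds at least $1/(4\nu)$. The total is $\mathcal O(B^2\log(1/\nu)+B^2\nu/\epsilon)$. ∎
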